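\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{An elementary counterexample for column-normalized measurement matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of S.~Mendelson: for $2 \leq p \leq \log d$ there is an $m \times d$ matrix with iid entries, whose rows have subgaussian moments up to order $p$, and whose column-normalized version is unlikely to recover all $2$-sparse vectors when $m \leq c\sqrt{p}d^{1/p}$. The original proof rests on a lower bound for the inradius of a random polytope. We replace that bound by the fact that $m+1$ vectors in $\R^m$ are linearly dependent.
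\end{abstract}

\section{Introduction}
The aim of \emph{sparse recovery} is to determine a vector $v \in \R^d$ with few nonzero coordinates from its image under an $m \times d$ matrix $\Gamma$, where $m$ is much smaller than $d$. The standard method is \emph{basis pursuit}, that is, the convex program
\begin{equation} \label{eq:BP}
\min \{ \|t\|_1 : t \in \R^d, \ \Gamma t = \Gamma v \}.
\end{equation}

\begin{Definition}
The matrix $\Gamma$ has the exact reconstruction property of order $s$ if, whenever $v$ has at most $s$ nonzero coordinates, $v$ is the only minimizer in \eqref{eq:BP}.
\end{Definition}

A gaussian matrix typically has this property once $m$ is of the order of $s\log(ed/s)$, and no matrix does substantially better; see \cite{fora13} for background.

To discuss heavier tails, let $x$ be a random variable with mean zero and variance $1$. Throughout, $X \in \R^d$ and $\Gamma \in \R^{m \times d}$ have independent entries distributed as $x$. The \emph{column-normalized} matrix $\tilde{\Gamma}$ has columns $\Gamma e_j/\|\Gamma e_j\|_2$, where $e_1,...,e_d$ is the standard basis. Lecu\'{e} and Mendelson \cite{LM} showed that $\Gamma$ matches the gaussian number of measurements if $\|x\|_{L_q} \lesssim \sqrt{q}$ up to $q \sim \log d$. They also showed that far fewer moments do not suffice.

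\begin{Theorem}[{\cite[Theorem C$'$]{LM}}] \label{thm:LM}
For suitable absolute constants $c,C>0$, all large $d$ and $2<p \leq c\log d$, one can choose $x$ so that $\|x\|_{L_q} \leq C\sqrt{q}$ for $2<q \leq p$, while for $m \leq c\sqrt{p}(d/\log d)^{1/p}$ the matrix $\Gamma$ fails the exact reconstruction property of order $1$ with probability at least $1/2$.
\end{Theorem}

The failure in Theorem \ref{thm:LM} is caused by unusually long columns, and Lecu\'{e} asked whether an $L_4$--$L_2$ equivalence of the linear forms $\inr{X,t}$ is enough for optimal recovery once the columns are normalized. Mendelson \cite{M} proved that it is not. His theorem, which we reprove here with explicit constants, reads as follows.

\begin{Theorem} \label{thm:main}
Let $2 \leq p \leq \log d$. There is a symmetric random variable $x$ of variance $1$, depending only on $p$ and $d$, such that:
\begin{description}
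\item{$\bullet$} $\|\inr{X,t}\|_{L_q} \leq 6\sqrt{q}\,\|\inr{X,t}\|_{L_2}$ for all $t \in S^{d-1}$ and all real $2 \leq q \leq p$.
\item{$\bullet$} For each $m \leq \sqrt{p}d^{1/p}/100$, the matrix $\tilde{\Gamma}$ fails the exact reconstruction property of order $2$ with probability at least $1-e^{-m}$.
\end{description}
\end{Theorem}

Both earlier constructions perturb a matrix of random signs by rare spikes, all of the same height. If the spikes have probability $\sim 1/d$, then a fixed proportion of the rows contain none. In \cite{LM-note,LM} the probability is increased by a logarithmic factor so that every row has a spike, and this accounts for the logarithm in Theorem \ref{thm:LM}. In \cite{M}, two columns with a spike in the same row are combined to cancel the spike, and the remainder is expressed through $2m$ spike-free columns. That step needs a theorem of Litvak, Pajor, Rudelson and Tomczak-Jaegermann \cite{LPRT}, based on estimates for the smallest singular value: with exponentially high probability, the absolute convex hull of $2m$ random sign vectors in $\R^m$ contains a Euclidean ball of constant radius.

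\vskip0.4cm
Our proof uses a different random variable, whose spikes take the heights $R,R/2,R/3,...$, each with probability $1/d$. Every row then has spikes. In some rows they are low, but this does no harm, because only the \emph{sum of the reciprocals} of the heights matters. When that sum is small, any linear dependence among $m+1$ suitably chosen columns is concentrated on two of them. Thus the spike-free columns and the result of \cite{LPRT} are no longer needed, and the probability estimate is a single union bound. The argument invokes no result from the literature.

Several ingredients are borrowed. The model of signs with spikes, and the selection of a column with a single spike for each row, come from \cite{LM-note,LM}. The use of two columns with a spike in the same row, the value of $R$ and inequality \eqref{eq:R} come from \cite{M}. Corollary \ref{cor:fail} combines the classical diagonal dominance argument with the easy direction of the null space characterization of exact reconstruction (see \cite{fora13}), and the moment bound uses the computation familiar from Bennett's inequality. What is new is the choice of heights, the condition on their reciprocals, and the counting argument that verifies it.

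\section{Proof of Theorem \ref{thm:main}}
Put $R=\sqrt{p}d^{1/p}$. The function $q \mapsto \sqrt{q}d^{1/q}$ decreases on $(0,2\log d]$, so
\begin{equation} \label{eq:R}
R \leq \sqrt{q}\,d^{1/q} \quad \text{for } 2 \leq q \leq p, \qquad \text{and in particular} \quad R^2 \leq 2d.
\end{equation}
Let $U$ be uniformly distributed on $\{1,...,d\}$, let $\eps$ be an independent symmetric random sign, and define
$$
y=\eps \cdot \max\{1,R/U\}, \qquad x=y/\|y\|_{L_2}.
$$
Then $x$ is symmetric with variance $1$, so $\|\inr{X,t}\|_{L_2}=1$ for $t \in S^{d-1}$. As $\|y\|_{L_2} \geq 1$, the first assertion of the theorem follows from the next lemma.

\begin{Lemma} \label{lemma:moments}
If $y_1,...,y_d$ are independent copies of $y$, $t \in S^{d-1}$ and $2 \leq q \leq p$, then $\|\sum_{j} t_jy_j\|_{L_q} \leq 6\sqrt{q}$.
\end{Lemma}

\proof Write $y=\eps+R\xi$ with $\xi=\eps\max\{0,1/U-1/R\}$. The variable $\xi$ is symmetric and $|\xi| \leq 1/U$; hence $|\xi| \leq 1$ and $\E\xi^2 \leq 2/d$. The sum to be estimated is $S+RZ$, where $S=\sum_j t_j\eps_j$ and $Z=\sum_j t_j\xi_j$.

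Since $q \geq 2$, every real $z$ satisfies
\begin{equation} \label{eq:cosh}
1+|z|^q \leq (1+z^2)^{q/2} \leq (\cosh z)^q \leq \cosh(qz).
\end{equation}
Taking $z=S/\sqrt{q}$ gives $\E|S/\sqrt{q}|^q \leq \prod_j \cosh(\sqrt{q}t_j) \leq e^{q/2}$, so $\|S\|_{L_q} \leq 2\sqrt{q}$.

For $|z| \leq 1$, the power series shows that $\cosh(qz) \leq 1+z^2(\cosh q-1) \leq 1+z^2e^q/2$. By \eqref{eq:cosh}, symmetry and independence,
$$
1+\E|Z|^q \leq \prod_{j=1}^d \E\cosh(qt_j\xi_j) \leq \prod_{j=1}^d \Bigl(1+\frac{t_j^2e^q}{d}\Bigr) \leq \exp\Bigl(\frac{e^q}{d}\Bigr) \leq 1+\frac{2e^q}{d},
$$
where the last step uses $e^q \leq d$. Thus $\|Z\|_{L_q} \leq 4d^{-1/q}$, and $R\|Z\|_{L_q} \leq 4\sqrt{q}$ by \eqref{eq:R}.
\endproof

\vskip0.4cm
We turn to the second assertion. Let $A$ be the $m \times d$ matrix whose entries $y_{ij}=\eps_{ij}\max\{1,R/U_{ij}\}$ are independent copies of $y$. We may take $\Gamma=A/\|y\|_{L_2}$, so that normalizing the columns of $A$ produces $\tilde{\Gamma}$. Call an entry a \emph{spike} if $|y_{ij}|>1$; all other entries equal $\pm 1$. Say that row $i$ \emph{owns} column $j$ if $y_{ij}$ is the one and only spike in that column, and in that case call $|y_{ij}|$ the \emph{height} of the column.

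\begin{Lemma} \label{lemma:structure}
Let $m \leq R/100$. With probability at least $1-e^{-m}$, there are $r_1,...,r_m>0$ such that each row $i$ owns at least two columns of height at least $r_i$, and
$$
\sum_{i=1}^m \frac{1}{r_i} \leq \frac{1}{4}.
$$
\end{Lemma}

\begin{Corollary} \label{cor:fail}
On the event of Lemma \ref{lemma:structure}, $\tilde{\Gamma}$ fails the exact reconstruction property of order $2$.
\end{Corollary}

\proof The largest $r_i$ is at least $4m$. After permuting rows and columns, we may assume that row $i$ owns column $i$ with height at least $r_i$ for $i<m$, and that row $m$ owns columns $m$ and $m+1$, both with height at least $4m$.

The first $m+1$ columns are linearly dependent, so there is $h$ supported on $\{1,...,m+1\}$ with $Ah=0$ and $\|h\|_1=1$. For $i<m$, the only spike among the first $m+1$ entries of row $i$ is $y_{ii}$, and therefore
\begin{equation} \label{eq:row}
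|y_{ii}h_i| = \Bigl|\sum_{j \neq i} y_{ij}h_j\Bigr| \leq 1.
\end{equation}
It follows that $\sum_{i<m}|h_i| \leq \sum_{i<m} 1/r_i \leq 1/4$, and so $|h_m|+|h_{m+1}| \geq 3/4$.

Set $w_j=\|Ae_j\|_2\,h_j$. Then $\tilde{\Gamma}w=Ah=0$, and
$$
\sum_{i<m}|w_i| \leq \sum_{i<m}(|y_{ii}|+m)|h_i| \leq m+\frac{m}{4}, \qquad |w_m|+|w_{m+1}| \geq 4m \cdot \frac{3}{4}=3m.
$$
Hence the $2$-sparse vector $v=w_me_m+w_{m+1}e_{m+1}$ has the same image under $\tilde{\Gamma}$ as $v-w$, while $\|v-w\|_1<\|v\|_1$. Basis pursuit does not return $v$.
\endproof

\noindent{\bf Proof of Lemma \ref{lemma:structure}.} For an integer $0 \leq k \leq 24m$, let $N_i(k)$ be the number of columns $j$ that are owned by row $i$ and satisfy $U_{ij} \leq k$. Since $k<R \leq d$, the event $U_{ij} \leq k$ has probability $k/d$ and forces $y_{ij}$ to be a spike. Each of the other entries of the column is a spike with probability at most $R/d$. So a given column is counted in $N_i(k)$ with probability at least
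$$
\frac{k}{d}\Bigl(1-\frac{mR}{d}\Bigr) \geq \frac{k}{2d},
$$
because $mR \leq R^2/100 \leq d/50$ by \eqref{eq:R}.

Fix nonnegative integers $k_1,...,k_m$ with sum $24m$, and let $N=\sum_i N_i(k_i)$. The columns are independent and none has two owners. Thus $N$ is binomial, with $d$ trials and success probability at least $12m/d$, and
$$
\Pr(N \leq m) \leq 2^m\,\E\, 2^{-N} \leq 2^m(1-6m/d)^d \leq (2e^{-6})^m.
$$
There are $\binom{25m-1}{m-1} \leq (25e)^m$ choices of $k_1,...,k_m$. As $50e^{-5} \leq e^{-1}$, with probability at least $1-e^{-m}$,
\begin{equation} \label{eq:all}
\sum_{i=1}^m N_i(k_i)>m \quad \text{for all integers } k_1,...,k_m \geq 0 \text{ with sum } 24m.
\end{equation}

Suppose that \eqref{eq:all} holds, and let $u_i$ be the largest $k \in \{0,...,24m\}$ for which $N_i(k) \leq 1$; it exists because $N_i(0)=0$. Then $\sum_i u_i<24m$, since otherwise we could choose $0 \leq k_i \leq u_i$ with sum $24m$ and contradict \eqref{eq:all}. In particular $u_i<24m$, and by maximality $N_i(u_i+1) \geq 2$. Row $i$ therefore owns two columns of height at least $r_i=R/(u_i+1)$, and $\sum_i 1/r_i \leq 25m/R \leq 1/4$.
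\endproof

Lemma \ref{lemma:structure} and Corollary \ref{cor:fail} give the second assertion, and Theorem \ref{thm:main} is proved.
\endproof

\begin{Remark}
The property in Lemma \ref{lemma:structure} survives the deletion of rows. Applying the lemma to a matrix with $\lfloor R/100 \rfloor$ rows and keeping the first $m$, one sees that the probability in Theorem \ref{thm:main} is in fact at least $1-\exp(-\lfloor \sqrt{p}d^{1/p}/100 \rfloor)$ for every admissible $m$.
\end{Remark}

\end{document}
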